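# Distinguisher Covering and the Sample Complexity of Policy Learning from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a near-optimal decision policy can be learned from logged data. The learner knows a class of possible logging policies, a class of possible reward functions, and a class of benchmark policies, and must succeed for every distribution of contexts. Earlier work gives sufficient conditions on these classes. We give a necessary and sufficient one, for any finite number of actions and without assuming convexity, overlap, or unconfoundedness.

The condition is the finiteness of a shattering parameter that we call the *ambiguity dimension*. This parameter gives the exact limit of the minimax regret, even when the limit is positive. It also determines the sample complexity up to a polynomial whose two exponents are optimal. When the logging policy is known and has overlap, it can be replaced by a simpler dimension on which the sample complexity depends linearly, up to logarithms.

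Our learner builds on the idea of Hu, Peale, and Reingold (2022) of covering the distinguishers instead of the models. Here the distinguishers are dual certificates that finitely many models share a good action.

## 1 Introduction

A hospital wants to use its records to decide which future patients should receive a drug. Each record lists a patient's characteristics, whether the drug was given, and whether the patient recovered. The doctors did not choose treatments at random, and the rule they followed was never written down. If they gave the drug mainly to the sickest patients, a helpful drug can look harmful. Recording everything the doctors knew does not by itself remove the difficulty, because detailed records almost never contain two identical patients to compare.

The hospital therefore needs assumptions. These usually come as three classes: a class $\mathcal E$ containing the doctors' rule (the *logging policy*), a class $\mathcal F$ containing the expected reward of each treatment for each patient, and a class $\Pi$ of policies to compete with. We ask for which triples $(\mathcal E,\mathcal F,\Pi)$ a competitive policy can be learned, and from how many records.

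### 1.1 Characterizations of Learnability

For binary classification, the VC dimension answers the corresponding question. For policy learning, several sufficient conditions are known.

- It is enough that the logging policy is known and gives every action a probability bounded below (*overlap*), and that $\Pi$ has finite VC dimension (Kitagawa and Tetenov, 2018).
- Knowledge of the logging policy can be replaced by sufficiently accurate estimates of it and of the rewards (Dudík, Langford, and Li, 2011; Athey and Wager, 2021).
- Under overlap, $\Pi$ can be arbitrary if the reward function can be learned (Qian and Murphy, 2011).

None of these is necessary, and a simple example shows that the answer cannot be a finiteness condition on the usual dimensions. Let the probability of treatment be an arbitrary function with values in $[\eta,1-\eta]$. Let the baseline reward be arbitrary, and let $\Pi$ contain every policy. Suppose the treatment effect equals $\tau$ for everyone or $-\tau$ for everyone, where $0<\tau<1$. All three classes then shatter a common infinite set. Nevertheless, the problem is learnable if and only if
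$$\tau>\frac{1-2\eta}{2-2\eta}$$
(Lemma 12). A characterization has to account for this threshold.

### 1.2 Covering the Certificates

Two models are *outcome indistinguishable* (Dwork et al., 2021) if no test in a given family separates the data they generate. Hu, Peale, and Reingold (2022) showed that covering the models and minimizing empirical error can fail to find a model indistinguishable from the truth. Their remedy is to cover the distinguishers, to a precision determined by the model class, and to keep a model that passes the tests in the cover. This works even when the model class is far too large to learn.

Policy learning comes with no family of distinguishers, so we construct one. Fix a context and finitely many candidate models, each known only to take its value there in some set. Convex duality gives two alternatives. Either these values can be averaged so that the candidates look alike and every action is bad, or there is a linear test certifying that candidates which look alike share a good action.

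We prove that if the first alternative cannot be arranged independently on many contexts, then a small family of certificates serves all tuples of models at once. The learner keeps the models that pass these tests and plays the minimax policy against them. It may never learn the rewards, the logging policy, or the value of any policy.

### 1.3 Our Contributions

We define a scale-sensitive dimension $\mathsf{dim}(v)$ and prove that the minimax regret converges to
$$\inf\{v:\mathsf{dim}(v)<\infty\}.$$
Up to logarithms and factors polynomial in $1/\varepsilon$ and the numbers of actions and outcomes, the number of examples needed for regret $v$ lies between $\sqrt{\mathsf{dim}(v+\varepsilon)}$ and $\mathsf{dim}(v-\varepsilon)^2$ (Theorem 7). Neither exponent can be improved (Lemma 8). The theorem allows any relation between observations and losses, so it covers hidden confounding, lack of overlap, and assumptions that couple the three classes.

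Two standard settings admit simpler criteria. With a known logging policy and overlap, the sample complexity is nearly linear in a *regret-shattering dimension* of $(\mathcal F,\Pi)$ (Theorem 10). The same holds for learners that choose their own actions. With two actions, overlap, and a common reward class for both actions, we identify exactly when observational data can replace a randomized trial (Theorem 11).

The results are statistical. Our learners are not computationally efficient, and we have not optimized the power of $1/\varepsilon$ in Theorem 7.

### 1.4 Related Work

Hu and Peale (2023) characterize comparative learning and realizable multiaccuracy by sets shattered by two classes at once. They also give an upper bound for correlation maximization, which with binary benchmarks is essentially two-action policy learning from a trial. Lemma 12 shows that finiteness of such mutual dimensions does not decide our problem.

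Cai et al. (2025) characterize the classes for which a treatment effect is *identifiable* from the exact data distribution, and give sufficient conditions for estimating it from samples. Minimax regret under partial identification is studied by Manski (2007) and Kallus and Zhou (2021). Zeng et al. (2024) obtain nearly sharp estimation rates for unrestricted models on a finite context space. Bastani, Bastani, and Chen (2026) study reductions among policy learning tasks. The general bounds of Foster et al. (2021) and Chen et al. (2024) for interactive decision making have gaps that, for contextual problems, depend on the size of the model class or of the context space. To our knowledge, no necessary and sufficient condition was known for arbitrary $(\mathcal E,\mathcal F,\Pi)$.

We borrow several tools. The collision argument in Lemma 3 goes back to Robins and Ritov (1997). Lemma 4 adapts the counting of shattered patterns of Alon et al. (1997) and the halving argument of Alon et al. (2021). Related shattering notions with more than two labels appear in list learning (Charikar and Pabbaraju, 2023). Taking the worst case over mixtures that emit the same signal is familiar from partial monitoring (Rustichini, 1999). The sampling step in Lemma 5 follows Althöfer (1994) and Lipton and Young (1994).

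### 1.5 Paper Organization

Section 2 defines the problem and the dimension. Section 3 proves lower and upper bounds, and Section 4 combines them. Section 5 treats known logging policies. Section 6 compares experimental and observational data.

## 2 Preliminaries

Let $X$ be a non-empty set of contexts, $A$ a finite set of at least two actions, and $Z$ a finite set of outcomes. Put $k=|A|+|Z|$. We write $\Delta(S)$ for the countably supported distributions on $S$. This convention only avoids questions of measurability: the upper bounds hold for any context distribution under which the learner is measurable. All classes are non-empty.

### 2.1 Policy Learning

A *state* is a pair $\theta=(p,\ell)\in\Theta:=\Delta(Z)\times[-1,1]^A$, consisting of an outcome distribution and a loss for each action. We use the norm $\|(p,\ell)\|=\max\{\|p\|_1,\|\ell\|_\infty\}$. A *model* is a map $h:X\to\Theta$, written $h(x)=(p_h(x),\ell_h(x))$.

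**Definition 1.** Let $\mathcal H$ be a class of models. A learner receives $n$ independent examples $(x,z)$ with $x\sim\mu$ and $z\sim p_h(x)$, and outputs a policy $\hat\pi:X\to\Delta(A)$. The minimax regret is
$$\mathsf{REG}_n=\inf_{\text{learners}}\ \sup_{h\in\mathcal H,\ \mu\in\Delta(X)}\ \mathbb E\,\mathbb E_{x\sim\mu}\langle\hat\pi(x),\ell_h(x)\rangle .$$
Let $\mathsf{REG}_\infty$ be the limit of this non-increasing sequence, and let $\mathsf{SAMP}(v)=\inf\{n:\mathsf{REG}_n\le v\}$. The class is *learnable* if $\mathsf{REG}_\infty\le0$.

The problem in the introduction has $\mathcal E\subseteq\Delta(A)^X$, $\mathcal F\subseteq[0,1]^{X\times A}$, and $\Pi\subseteq A^X$. An outcome is an action and its reward, so $Z=A\times\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding. Each triple $(e,f,\pi)\in\mathcal E\times\mathcal F\times\Pi$ gives the model whose state at $x$ is
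$$p(a,1)=e(x,a)f(x,a),\qquad p(a,0)=e(x,a)(1-f(x,a)),\qquad \ell(a)=f(x,\pi(x))-f(x,a).\tag{1}$$
Since $\pi$ does not affect the data, $\mathsf{REG}_n$ is the usual minimax regret against the best policy in $\Pi$. The learned policy need not belong to $\Pi$. Hidden confounding corresponds to allowing pairs $(p,\ell)$ that are not of the form (1).

### 2.2 Ambiguity Dimension

Fix contexts $x_1,\dots,x_d$, with repetitions allowed. A *box* is a product $B_1\times\dots\times B_d$ of non-empty finite sets of states, called its *sides*. The box is *$\delta$-shattered* if each $(\theta_1,\dots,\theta_d)$ in it has a *witness* $h\in\mathcal H$ with $\|h(x_i)-\theta_i\|\le\delta$ for all $i$.

A *$\delta$-blend* is a sequence $(g_1,\dots,g_d)$ with $g_i\in\operatorname{conv}B_i$ for some $\delta$-shattered box. A blend may be far from every model. It describes what a learner faces when the states are drawn independently from the sides and no context is seen twice.

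Call a tuple of states $(p^j,\ell^j)_{j\le J}$ *$(v,\delta)$-ambiguous* if
$$\|p^j-p^1\|_1\le\delta\ \text{ for all } j,\qquad \bar\ell(a):=\frac1J\sum_{j=1}^J\ell^j(a)\ge v\ \text{ for all } a\in A.\tag{2}$$

**Definition 2.** Let $\mathsf{amb}_J(v,\delta)$ be the supremum of the numbers $d$ for which some $x_1,\dots,x_d$ admit $\delta$-blends $g^1,\dots,g^J$ such that $(g_i^1,\dots,g_i^J)$ is $(v,\delta)$-ambiguous for every $i$. Let $\mathsf{amb}=\sup_J\mathsf{amb}_J$. The *ambiguity dimension* is
$$\mathsf{dim}(v)=\sup\{d\in\mathbb Z_{>0}:\mathsf{amb}(v,d^{-1/2})\ge d\},$$
with the value $0$ if the set is empty.

The quantity $\mathsf{amb}(v,\delta)$ is non-increasing in $v$ and non-decreasing in $\delta$. Hence $\mathsf{dim}(v)$ is finite exactly when $\mathsf{amb}(v,\delta)$ is finite for some $\delta>0$. As with the VC dimension, a lower bound on it is witnessed by finitely many contexts and models.

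### 2.3 Paired Samples

Our learners compute $\hat\pi(x)$ from $2n-1$ examples as follows. Put one uniformly random index of each pair $\{2t-1,2t\}$, $t\le n$, into a set $L$, and the other into a set $U$. Place $n$ examples at the positions in $L$. Place the query $x$ at a uniformly random position $I\in U$. Fill the rest of $U$ with the remaining contexts, discarding their outcomes.

From the resulting sequence $x_1,\dots,x_{2n}$, the set $L$, and the outcomes $(z_i)_{i\in L}$, the learner computes some $q\in\Delta(A)^U$ without using $I$. It answers $q_I$.

When $x\sim\mu$, the sequence is i.i.d. and independent of $(L,I)$. The expected regret under the true model $h^*$ is therefore $\mathbb E\,\mathsf{loss}_U(q,h^*)$, where
$$\mathsf{loss}_U(q,h)=\frac1n\sum_{i\in U}\langle q_i,\ell_h(x_i)\rangle .$$

A *distinguisher* is a sequence $\lambda=(\lambda_1,\dots,\lambda_{2n})$ of vectors in $\mathbb R^Z$. Define
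$$\hat\lambda=\frac1n\sum_{i\in L}\lambda_i(z_i),\qquad \lambda_U(h)=\frac1n\sum_{i\in U}\langle\lambda_i,p_h(x_i)\rangle .$$
Suppose $\lambda$ depends only on $x_1,\dots,x_{2n}$. Conditionally on these contexts, $\hat\lambda-\lambda_U(h^*)$ is an average of $n$ independent terms, one per pair. Each term has mean zero, because the two indices of a pair are equally likely to lie in $L$.

## 3 Sample Complexity of Policy Learning

### 3.1 Lower Bound

**Lemma 3.** If $\mathsf{amb}(v,\delta)\ge d\ge1$, then for every $n$,
$$\mathsf{REG}_n\ge v-(2n+1)\delta-\frac{n(n+1)}d .$$

*Proof.* Take contexts $x_1,\dots,x_d$ and blends $g_i^j=(p_i^j,\ell_i^j)$ as in Definition 2. Write $g_i^j$ as the mean of a distribution $\nu_i^j$ on the $i$-th side of the $j$-th box. Draw $j$ uniformly, draw $\theta_i\sim\nu_i^j$ independently, and let the true model be a witness for $(\theta_i)_i$. Generate the query and the examples from independent uniform indices $i_0,i_1,\dots,i_n\in[d]$.

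First replace the true state at index $i$ by $\theta_i$. This changes the law of the examples by at most $n\delta$ in $\ell_1$ distance, and each loss by at most $\delta$. The expected regret changes by at most $(n+1)\delta$.

Now condition on $j$ and on indices $i_0,\dots,i_n$ that are all distinct. The outcomes are independent with laws $p^j_{i_t}$. They are also independent of $\theta_{i_0}$, whose mean loss vector is $\ell^j_{i_0}$. Replacing each $p^j_{i_t}$ by $p^1_{i_t}$ changes the expected regret by at most $n\delta$. After this replacement the learner's answer is independent of $j$, so by (2) its loss averaged over $j$ is at least $v$.

The indices fail to be distinct with probability at most $n(n+1)/(2d)$. On that event the loss is at least $-1\ge v-2$. ∎

### 3.2 Upper Bound

We begin with a covering lemma. Its hypothesis restricts only one kind of shattering, so the class may be arbitrarily rich in other respects.

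**Lemma 4.** Let $\Sigma$ be a finite set and let $r\ge2$. Suppose some non-empty subsets of $\Sigma$ are called *bad*, that supersets of bad sets are bad, and that minimal bad sets have at most $r$ elements. Let $F\subseteq\Sigma^N$ be non-empty. Assume that $|S|\le d$ whenever the projection $F|_S$ contains a product $\prod_{i\in S}T_i$ of bad sets.

Then there is a family $\mathcal B$ of sequences $(B_1,\dots,B_N)$ of non-bad subsets of $\Sigma$, with
$$\ln|\mathcal B|\le dr^2\ln^2(2N|\Sigma|),$$
such that the following holds. For each $u\in F$, some $B\in\mathcal B$ satisfies $u_i\in B_i$ at every $i$ for which $\{u_i\}$ is not bad. At most $d$ indices are excluded by this condition.

*Proof.* The last sentence is the hypothesis applied to a product of singletons.

Let $\mathcal T$ consist of the minimal bad sets with at least two elements. A *pattern* is a set $S\subseteq[N]$ together with a choice of $T_i\in\mathcal T$ for each $i\in S$. A set $G\subseteq F$ *contains* the pattern if $\prod_{i\in S}T_i\subseteq G|_S$. Let $W(G)$ count the patterns contained in $G$, where the empty pattern counts exactly when $G\neq\emptyset$. Then
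$$W(F)\le(1+N|\Sigma|^r)^d .$$

For non-empty $G$, put $G_{i,s}=\{u\in G:u_i=s\}$. Call $s$ *heavy at $i$* if $W(G_{i,s})>(1-1/r)W(G)$. We claim that no $T\in\mathcal T$ consists only of symbols heavy at $i$.

Let $W_\cup$ count the patterns contained in at least one of the sets $G_{i,s}$, $s\in T$. Let $W_\cap$ count those contained in all of them. None of these patterns uses $i$, since coordinate $i$ is constant on each $G_{i,s}$. All are contained in $G$. Each pattern counted by $W_\cap$ yields a further pattern contained in $G$ when we add $i$ with the set $T$. Thus $W_\cup+W_\cap\le W(G)$, and
$$\sum_{s\in T}W(G_{i,s})\le(|T|-1)W_\cup+W_\cap\le(|T|-1)W(G).$$
Since $|T|\le r$, some $s\in T$ is not heavy. This proves the claim.

Build a tree with root $F$. The children of a node $G$ are the non-empty sets $G_{i,s}$ with $s$ not heavy at $i$. Each edge multiplies $W$ by at most $1-1/r$, so the depth is at most $r\ln W(F)\le dr^2\ln(2N|\Sigma|)$. Each node has at most $N|\Sigma|$ children. The logarithm of the number of nodes is therefore at most $dr^2\ln^2(2N|\Sigma|)$.

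Each node contributes one sequence to $\mathcal B$: its $i$-th set consists of the symbols $s$ that are heavy at $i$ and for which $\{s\}$ is not bad. This set contains no minimal bad set, so it is not bad. Given $u\in F$, take a deepest node containing $u$. Every $u_i$ is heavy there, since otherwise a child would contain $u$. ∎

Next we turn this cover into distinguishers. For $\varepsilon\in(0,1)$, let $J_\varepsilon=\lceil32\varepsilon^{-2}\ln|A|\rceil$.

**Lemma 5.** Let $v\ge-1$, $\delta\in(0,1]$, and $J=J_\varepsilon$. Suppose $d=\mathsf{amb}_J(v,\delta)$ is finite. For any $x_1,\dots,x_{2n}$ there is a family $\mathcal D$ of distinguishers with entries in $[-1,1]$ and
$$\ln|\mathcal D|\le(k/\varepsilon)^{O(1)}(d+1)\ln^2(4n/\delta)$$
that has the following property. Let $U\subseteq[2n]$ have size $n$. Let $\mathcal C\subseteq\mathcal H$ be a non-empty set with $|\lambda_U(h)-\lambda_U(h')|\le2\alpha$ for all $h,h'\in\mathcal C$ and $\lambda\in\mathcal D$. Then
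$$\min_q\sup_{h\in\mathcal C}\mathsf{loss}_U(q,h)\le v+\frac\varepsilon2+\frac{4J\alpha}\delta+\frac{6Jd}{\delta n}.\tag{3}$$

*Proof.* **Covering tuples of models.** Let $\rho=\delta\varepsilon/(20J)$. Since $\Theta$ lies in the unit ball of a $k$-dimensional normed space, it has a $\rho$-net $\Theta_\rho\subseteq\Theta$ of size at most $(3/\rho)^k$. Put $\Sigma=\Theta_\rho^J$. Let $F\subseteq\Sigma^{2n}$ consist of all $J$-tuples of models, evaluated on the contexts and rounded to the net.

Call $T\subseteq\Sigma$ bad if $\operatorname{conv}T$ contains a $(v,\delta)$-ambiguous tuple. By Carathéodory's theorem, minimal bad sets have at most $r=kJ+1$ elements.

Suppose $F|_S$ contains a product of bad sets $T_i$. For each $j$, the $j$-th components of the sets $T_i$ form a $\rho$-shattered box on $(x_i)_{i\in S}$. Choosing an ambiguous tuple in each $\operatorname{conv}T_i$ then gives $J$ blends as in Definition 2. Hence $|S|\le d$, and Lemma 4 supplies a family $\mathcal B$.

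**Certificates.** Let $T\subseteq\Sigma$ be non-empty and not bad. Every tuple in $\operatorname{conv}T$ violates one of the two conditions in (2). In either case, using $v\ge-1$,
$$\min_a\bar\ell(a)-\frac2\delta\sum_j\|p^j-p^1\|_1\le v .$$
The left side is the minimum of the bilinear expression
$$\langle q,\bar\ell\rangle-\frac2\delta\sum_j\langle\lambda^j,p^j-p^1\rangle$$
over $q\in\Delta(A)$ and $\lambda^1,\dots,\lambda^J\in[-1,1]^Z$. By the minimax theorem, a single choice of $q$ and $(\lambda^j)_j$ keeps this expression at most $v$ on all of $\operatorname{conv}T$. In particular, there are vectors $\lambda^j(T)\in[-1,1]^Z$ such that every tuple in $T$ satisfies
$$\min_a\bar\ell(a)\le v+\frac2\delta\sum_j\langle\lambda^j(T),p^j-p^1\rangle .\tag{4}$$

Put $\lambda^j(\emptyset)=0$, and define
$$\mathcal D=\{(\lambda^j(B_i))_{i\le2n}:B\in\mathcal B,\ j\le J\}.$$
The bound on $\ln|\mathcal D|$ follows from Lemma 4 and $\ln|\Sigma|\le kJ\ln(3/\rho)$.

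**Any $J$ models in $\mathcal C$.** Let $h^1,\dots,h^J\in\mathcal C$, and let $\bar\ell_i$ be their average loss vector at $x_i$. Take the $B\in\mathcal B$ that Lemma 4 assigns to their rounding.

At all but $d$ indices, the rounded states satisfy (4) with $T=B_i$. Undoing the rounding costs at most $\rho+4J\rho/\delta\le\varepsilon/4$. At each remaining index, the unrounded states violate (4) by at most $2+4J/\delta\le6J/\delta$. Averaging over $U$ and using the assumption on $\mathcal C$ gives
$$\frac1n\sum_{i\in U}\min_a\bar\ell_i(a)\le v+\frac\varepsilon4+\frac{4J\alpha}\delta+\frac{6Jd}{\delta n}.\tag{5}$$

**All of $\mathcal C$.** The set $\Delta(A)^U$ is compact and convex, so the minimax theorem gives
$$\min_q\sup_{h\in\mathcal C}\mathsf{loss}_U(q,h)=\sup_w\frac1n\sum_{i\in U}\min_a\mathbb E_{h\sim w}[\ell_h(x_i)(a)],$$
where $w$ ranges over finitely supported distributions on $\mathcal C$. Fix $w$ and draw $h^1,\dots,h^J$ independently from it. By Hoeffding's lemma and the sub-Gaussian maximal inequality, for every $i$,
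$$\min_a\mathbb E_{h\sim w}[\ell_h(x_i)(a)]\le\mathbb E\min_a\bar\ell_i(a)+\sqrt{2\ln|A|/J}.$$
The last term is at most $\varepsilon/4$. Averaging over $U$ and applying (5) proves (3). ∎

> **Algorithm 1: Certificate Covering**
>
> **Parameters:** $\mathcal H,v,\delta,\varepsilon$, with $J=J_\varepsilon$ and $\alpha=\delta\varepsilon/(16J)$.
>
> **Input:** $2n-1$ examples and a query context.
>
> 1. Arrange the input as in Section 2.3.
> 2. Compute the family $\mathcal D$ of Lemma 5 from $x_1,\dots,x_{2n}$.
> 3. Let $\mathcal C=\{h\in\mathcal H:|\lambda_U(h)-\hat\lambda|\le\alpha\text{ for all }\lambda\in\mathcal D\}$.
> 4. Choose $q$ minimizing $\sup_{h\in\mathcal C}\mathsf{loss}_U(q,h)$, or any $q$ if $\mathcal C$ is empty.
>
> **Output:** $q_I$.

**Lemma 6.** Let $v\ge-1$, $\varepsilon\in(0,1)$, and $\delta\in(0,1]$. If $d=\mathsf{amb}_{J_\varepsilon}(v,\delta)$ is finite, then
$$\mathsf{SAMP}(v+\varepsilon)\le(k/\varepsilon)^{O(1)}\,\frac{d+1}{\delta^2}\,\ln^2\frac{d+2}\delta .$$

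*Proof.* Run Algorithm 1 and condition on the contexts. For each $\lambda\in\mathcal D$, the difference $\hat\lambda-\lambda_U(h^*)$ is an average of $n$ independent mean-zero terms in $[-2,2]$. By Hoeffding's inequality, $h^*\notin\mathcal C$ with probability at most $2|\mathcal D|e^{-n\alpha^2/8}$. On that event the loss is at most $1\le v+2$. Otherwise (3) applies. Hence
$$\mathsf{REG}_{2n-1}\le v+\frac{3\varepsilon}4+\frac{6Jd}{\delta n}+4e^{H-n\alpha^2/8},$$
where $H$ is the bound on $\ln|\mathcal D|$ in Lemma 5. For $n$ of the stated order, each of the last two terms is at most $\varepsilon/8$. ∎

## 4 The Characterization

**Theorem 7.** For every model class,
$$\mathsf{REG}_\infty=\inf\{v:\mathsf{dim}(v)<\infty\}.$$
In particular, the class is learnable if and only if $\mathsf{dim}(v)<\infty$ for every $v>0$. Moreover, for every $v$ and every $\varepsilon\in(0,1)$, with $D=\mathsf{dim}(v-\varepsilon)+2$,
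$$\frac\varepsilon3\sqrt{\mathsf{dim}(v+\varepsilon)}-1\ \le\ \mathsf{SAMP}(v)\ \le\ (k/\varepsilon)^{O(1)}D^2\ln^2D .$$

*Proof.* For the lower bound, suppose $\mathsf{amb}(v+\varepsilon,d^{-1/2})\ge d$ and $\mathsf{REG}_n\le v$. With $s=(n+1)/\sqrt d$, Lemma 3 gives $2s+s^2\ge\varepsilon$. Hence $s\ge\varepsilon/3$.

For the upper bound, suppose $d=\mathsf{dim}(v-\varepsilon)$ is finite. Then $v-\varepsilon>-1$, since repeating one context shows that the dimension is infinite at every level at most $-1$. By definition, $\mathsf{amb}(v-\varepsilon,(d+1)^{-1/2})\le d$. Apply Lemma 6 with $\delta=(d+1)^{-1/2}$.

Letting $\varepsilon\to0$ in the two bounds shows that $\mathsf{dim}(v)=\infty$ implies $\mathsf{REG}_\infty\ge v$, and that $\mathsf{dim}(v)<\infty$ implies $\mathsf{REG}_\infty\le v$. This gives the formula for the limit. ∎

Over general model classes, both exponents in the theorem are attained.

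**Lemma 8.** For every $d\ge100$ there are classes with $|A|=|Z|=2$ such that, respectively,

1. $\mathsf{dim}(1/2)\ge d$ and $\mathsf{SAMP}(1/4)=O(\sqrt d)$;
2. $\mathsf{dim}(1/8)\le d$ and $\mathsf{SAMP}(1/4)\ge d^2/32$.

*Proof.* Let $A=\{0,1\}$ and $Z=\{\pm1\}$. Both classes contain a *null* model with uniform outcomes and loss vector $(0,1)$ everywhere. Their other models have loss vector $(1,0)$ everywhere.

**Part 1.** Let $X=[d]$. For each $\sigma\in\{\pm1\}^X$, include the model whose outcome at $x$ is always $\sigma(x)$. These models give a blend with uniform outcomes and loss $(1,0)$. Together with the null model, it shows that $\mathsf{dim}(1/2)\ge d$.

Consider the learner that plays $0$ exactly when some context has appeared with both outcomes. It has zero regret under every non-null model. Under the null model and any $\mu$, a batch of $O(\sqrt d)$ examples contains such a context with probability at least $1/4$. Five batches suffice.

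**Part 2.** Let $X=\{\pm1\}^d$ and $\beta=4/\sqrt d$. For each parity $\chi_S$, include the model with $\mathbb E[z\mid x]=\beta\chi_S(x)$.

Suppose $d'>d$ contexts admit $(1/8,\delta)$-ambiguous blends with $\delta=1/\sqrt{d'}$. Then $\delta<\beta/4\le1/10$. Any two states on different sides of a shattered box share a witness, so the witnesses of a box are either all null or all non-null. The loss condition in (2) forces both kinds of box to occur.

The outcome means of a non-null blend are therefore at most $3\delta<\beta-\delta$ in absolute value. Each side of its box must then contain a state with mean within $\delta$ of $\beta$, and one with mean within $\delta$ of $-\beta$. So the $2^d$ parities realize $2^{d'}$ sign patterns, which is impossible. Thus $\mathsf{dim}(1/8)\le d$.

For uniform $\mu$, orthogonality of the parities shows that the $\chi^2$-divergence of the uniform mixture of non-null sample laws from the null sample law is at most $2^{-d}(1+\beta^2)^n$. For $n\le d^2/32$ this is at most $(\sqrt e/2)^d<1/100$. Every test between the two then has average error greater than $1/4$, and so $\mathsf{REG}_n>1/4$. ∎

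**Remark 9 (Policy evaluation).** The same proofs apply to estimating $\mathbb E_\mu\phi_h(x)$ when states are pairs $(p,\phi)$ with $\phi\in[-1,1]$. Take $J=2$, and replace $\bar\ell$ in (2) by the number $(\phi^1-\phi^2)/2$. Inequality (5) then bounds half the length of the interval of averages of $\phi_h$ over $U$, for $h\in\mathcal C$, and the estimator outputs its midpoint. In Lemma 3, bound the absolute error from below by the signed error, with opposite signs for the two blends. The minimax absolute error thus converges to $\inf\{v:\mathsf{dim}(v)<\infty\}$ for the modified dimension.

## 5 Sample Complexity with a Known Logging Policy

We now return to models of the form (1). When the logging policy is known and has overlap, one box suffices and the outcome distributions drop out of the definition.

Say that $x_1,\dots,x_d$ are *$\gamma$-regret-shattered* if there are finite sets $T_1,\dots,T_d\subseteq[-1,1]^A$ with two properties:

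- each $\operatorname{conv}T_i$ contains a vector whose entries are all at least $\gamma$;
- for each $(\ell_i)_i\in\prod_iT_i$, some $f\in\mathcal F$ and $\pi\in\Pi$ satisfy $f(x_i,\pi(x_i))-f(x_i,a)\ge\ell_i(a)$ for all $i$ and $a$.

Let $\mathsf{rdim}(\gamma)$ be the supremum of such $d$.

For $A=\{0,1\}$ this has a familiar form. Write $\tau_f(x)=f(x,1)-f(x,0)$. Let $\mathsf{sdim}(\gamma)$ be the supremum of the sizes of sets that $\Pi$ shatters and on which the functions $\tau_f$ take every sign pattern with margin at least $\gamma$. The loss vector in (1) is $(\tau_f,0)$ where $\pi=1$ and $(0,-\tau_f)$ where $\pi=0$. Therefore
$$\mathsf{sdim}(2\gamma)\le\mathsf{rdim}(\gamma)\le\mathsf{sdim}(\gamma).\tag{6}$$
The first inequality uses $T_i=\{(2\gamma,0),(0,2\gamma)\}$. The second holds because each $T_i$ must contain, for each action, a vector whose entry at that action is at least $\gamma$.

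**Theorem 10.** Suppose $\mathcal E=\{e\}$ with $e(x,a)\ge\eta>0$ for all $x$ and $a$. For all $\mathcal F$, $\Pi$, and $\varepsilon\in(0,1)$,
$$\frac{\varepsilon^2}2\,\mathsf{rdim}(2\varepsilon)\le\mathsf{SAMP}(\varepsilon)\le\tilde O\!\left(\frac{|A|^4(\mathsf{rdim}(\varepsilon/4)+1)}{\eta^2\varepsilon^2}\right),$$
where $\tilde O$ hides the squared logarithm of its argument. The same bounds, with $\eta=1/|A|$, hold for learners that choose the action adaptively on each i.i.d. training context.

### 5.1 Upper Bound

Let $\gamma=\varepsilon/4$ and $d=\mathsf{rdim}(\gamma)$, and arrange the input as in Section 2.3. Round all loss vectors down to the grid $-1+\gamma\mathbb Z$. This gives an alphabet $\Sigma$ of size at most $(3/\gamma)^{|A|}$. Call a set bad if its convex hull contains a vector with all entries at least $\gamma$. Lemma 4 applies with $r=|A|+1$. No index is excluded, because every loss vector in (1) has a zero entry.

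By the minimax theorem, each non-bad set admits a distribution in $\Delta(A)$ whose loss is at most $\gamma$ on all its members. Each $B\in\mathcal B$ thus gives a policy $q^B$ on the $2n$ positions. One of these policies has true loss at most $2\gamma$ at every position.

Define the distinguisher $\lambda^B_i(a,y)=q^B_i(a)y/e(x_i,a)$. Then $\lambda^B_U(h^*)$ is the average reward of $q^B$ on $U$. Choose the $B$ that maximizes $\hat\lambda^B$. The independent terms of $\hat\lambda^B-\lambda^B_U(h^*)$ are bounded by $1/\eta$ in absolute value, so
$$\mathsf{REG}_{2n-1}\le2\gamma+\frac2\eta\sqrt{\frac{2\ln2+2d(|A|+1)^2\ln^2(4n|\Sigma|)}n}.$$
This is at most $\varepsilon$ for $n$ of the stated order. An adaptive learner can use uniformly random actions. ∎

### 5.2 Lower Bound

Take $d$ contexts that are $\gamma$-regret-shattered. Draw $\ell_i\in T_i$ independently, with every entry of $\mathbb E\ell_i$ at least $\gamma$. Take the corresponding $f$ and $\pi$, and generate contexts from uniform indices in $[d]$.

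Let $Y$ be the learner's transcript, including the indices and its own randomness. Given the past, only the binary rewards depend on $(\ell_i)_i$. By independence and the chain rule for mutual information,
$$\sum_iI(\ell_i;Y)\le I(\ell_1,\dots,\ell_d;Y)\le n\ln2 .$$
Pinsker's inequality gives $\mathbb E\langle\hat\pi(x_i),\ell_i\rangle\ge\gamma-\sqrt{2I(\ell_i;Y)}$. Averaging over $i$ shows that the regret is at least $\gamma-\sqrt{2n/d}$. Setting $\gamma=2\varepsilon$ completes the proof. ∎

## 6 Separation between Experimental and Observational Data

In this section $A=\{0,1\}$ and $\eta\in(0,1/2)$. We identify a logging policy with its probability of choosing action $1$.

### 6.1 A common reward class for the two actions

Recall that a real-valued class *$\gamma$-fat-shatters* $x_1,\dots,x_d$ if there are thresholds $t_i$ such that, for each $\sigma\in\{\pm1\}^d$, some member $u$ of the class satisfies $\sigma_i(u(x_i)-t_i)\ge\gamma$ for all $i$.

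**Theorem 11.** Let $\mathcal E\subseteq[\eta,1-\eta]^X$. Suppose $f(\cdot,0)$ and $f(\cdot,1)$ range independently over a class $\mathcal M\subseteq[0,1]^X$. The problem is learnable if and only if both of the following hold for every $\gamma>0$:

1. $\mathsf{rdim}(\gamma)$ is finite.
2. There is a bound on the size of the sets that are $\gamma$-fat-shattered by both $\mathcal E$ and $\mathcal M$, and on which some two policies in $\Pi$ disagree at every point.

By Theorem 10, the first condition says that a randomized trial would suffice. The second is the additional requirement for observational data.

*Proof.* **Necessity.** The first condition is necessary by Section 5.2, applied to any fixed $e\in\mathcal E$.

Suppose the second fails at scale $\gamma$. Then there are arbitrarily large sets, of size $N$, that both classes fat-shatter and on which one policy is constantly $1$ and another is constantly $0$.

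Fix $\rho\le\gamma/2$. Round the pairs $(e(x_i),m(x_i))$, for $e\in\mathcal E$ and $m\in\mathcal M$, to a finite $\rho$-net $\Sigma$ of $[\eta,1-\eta]\times[0,1]$ in the maximum norm. Call a set bad if two of its elements differ by at least $\gamma$ in both coordinates. No singleton is bad.

Fat-shattering supplies $4^N$ pairs $(e,m)$, one for each pair of sign patterns. A non-bad set cannot contain roundings of both sign types $(+,+)$ and $(-,-)$. A sequence of non-bad sets therefore covers at most $3^N$ of these pairs. By Lemma 4 with $r=2$, the rounded class contains a product of bad pairs on at least
$$\frac{N\ln(4/3)}{4\ln^2(2N|\Sigma|)}$$
contexts. This number tends to infinity with $N$.

On these contexts we obtain values $e_i^+\ge e_i^-+\gamma$ and $m_i^+\ge m_i^-+\gamma$. The classes $\mathcal E$ and $\mathcal M$ each realize all selections of their two values to within $\rho$. Since $e$, $f(\cdot,0)$, $f(\cdot,1)$, and $\pi$ are chosen independently, the box of all resulting states is $4\rho$-shattered, both with $\pi=1$ and with $\pi=0$.

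We define two blends, indexed by $s=\pm1$, and drop the index $i$. Draw a uniform sign $\sigma$, and then a sign $\sigma'$ with
$$\mathbb E[\sigma'\mid\sigma]=-s\eta\sigma/e^\sigma .$$
Use the logging probability $e^\sigma$. Use the mean reward $m^{\sigma'}$ for action $1$, and an independent uniform choice of $m^\pm$ for action $0$. Use $\pi=1$ if $s=1$ and $\pi=0$ if $s=-1$.

Since $\mathbb E[e^\sigma\sigma']=0$, the two blends have the same outcome distribution. Their mean treatment effects are
$$s\cdot\frac{m^+-m^-}2\cdot\frac\eta2\left(\frac1{e^-}-\frac1{e^+}\right),$$
which have sign $s$ and absolute value at least $\eta\gamma^2/4$. Hence $\mathsf{amb}(\eta\gamma^2/8,4\rho)=\infty$ for all small $\rho$. By Theorem 7, the problem is not learnable.

**Sufficiency.** Suppose the first condition holds but $v:=\mathsf{REG}_\infty/3$ is positive. We show that the second condition fails. Let $J=J_v$, $\gamma=\eta v/10$, and $\delta=\eta\gamma/20$. Lemma 6 implies $\mathsf{amb}_J(v,\delta)=\infty$. Take $J$ ambiguous blends on $d$ contexts, with $d$ arbitrarily large.

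Move each state in each box, by at most $\delta$, to a state attained by some model. The boxes are now $2\delta$-shattered, and the blends are $(v-\delta,3\delta)$-ambiguous.

For an outcome distribution $p$, write $e_a(p)=p(a,0)+p(a,1)$ and $f_a(p)=p(a,1)/e_a(p)$. Wherever $e_a\ge\eta$, both maps are $(1/\eta)$-Lipschitz in the $\ell_1$ norm. Call a side

- *contested* if, for each action, it contains a state with loss greater than $\gamma$ on that action;
- *confounded* if $e_1$ varies by more than $\gamma$ on it, and so does $f_0$ or $f_1$.

Each box has at most $\mathsf{sdim}(\gamma/2)$ contested sides, and this number is finite by (6). Discard all contexts with a contested side.

We claim that every remaining context has a confounded side. Suppose one does not. Let $(p^j,\ell^j)$ be the $j$-th blend there, and let $\bar f_a^j$ be the mean of $f_a$ under the weights that define it. The covariance of $e_a$ and $f_a$ under these weights is at most $\gamma$ in absolute value. Therefore
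$$|\bar f^j_a-f_a(p^1)|\le|\bar f^j_a-f_a(p^j)|+|f_a(p^j)-f_a(p^1)|\le(\gamma+3\delta)/\eta .$$
Since the $j$-th side is not contested, some action $b_j$ has $\ell^j(b_j)\le\gamma$. Let $a^*$ maximize $f_a(p^1)$. For every $j$,
$$\ell^j(a^*)=\ell^j(b_j)+\bar f^j_{b_j}-\bar f^j_{a^*}\le\gamma+2(\gamma+3\delta)/\eta<v-\delta .$$
This contradicts ambiguity and proves the claim.

At each remaining context, record three boxes:

- one whose side has a state with $\ell(0)\ge v-\delta$;
- one whose side has a state with $\ell(1)\ge v-\delta$;
- one whose side is confounded, together with an action whose reward varies there.

At least a $1/(2J^3)$ fraction of the remaining contexts have the same record. Since $v-\delta>2\delta$, a witness from the first box has $\pi=1$ on all these contexts, and a witness from the second has $\pi=0$ on all of them. The third box shows that both $\mathcal E$ and $\mathcal M$ fat-shatter them at scale $\gamma/2-2\delta/\eta\ge\gamma/4$. As $d$ is arbitrary, the second condition fails. ∎

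### 6.2 A threshold for coupled rewards

When the rewards of the two actions constrain each other, learnability can depend on exact numerical values.

**Lemma 12.** Let $X$ be infinite, $\mathcal E=[\eta,1-\eta]^X$, $\Pi=\{0,1\}^X$, and $\tau\in(0,1)$. Let $\mathcal F$ consist of all reward functions with $\tau_f\equiv\tau$ or $\tau_f\equiv-\tau$. Then
$$\mathsf{REG}_\infty=\begin{cases}\tau/2&\text{if }\tau\le\frac{1-2\eta}{2-2\eta},\\[2pt]0&\text{otherwise.}\end{cases}$$

*Proof.* The regret is non-negative, and the uniformly random policy has regret at most $\tau/2$. When the effect is $+\tau$, the mean rewards at a context are $\frac12+u\pm\frac\tau2$ for some $|u|\le(1-\tau)/2$.

Suppose $\tau\le(1-\tau)(1-2\eta)$, which is the first case. For a uniform sign $\sigma$, the choices
$$e=\tfrac12+\sigma(\tfrac12-\eta),\qquad u=-\frac{\sigma\tau}{2(1-2\eta)},\qquad\pi=1$$
are feasible, and can be made independently at any number of distinct contexts. The resulting blend has uniform outcomes on $\{0,1\}^2$ and loss $(\tau,0)$. Exchanging the actions gives a blend with uniform outcomes and loss $(0,\tau)$. Thus $\mathsf{dim}(\tau/2)=\infty$, and Theorem 7 applies.

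In the second case, when the effect is $+\tau$, every context satisfies
$$\mathbb E[(2a-1)(2y-1)\mid x]=\tau+2u(2e-1)\ge\tau-(1-\tau)(1-2\eta)>0 .$$
The reverse inequality, with the opposite sign, holds when the effect is $-\tau$. The sign of the empirical mean of $(2a-1)(2y-1)$ therefore identifies the better action, with error probability tending to zero uniformly. ∎

On both sides of this threshold, $\mathsf{rdim}(\gamma)\le1$ for all $\gamma>0$, so a trial always suffices. On both sides, the three classes also shatter a common infinite set. The two cases differ only in whether blends with opposite best actions can produce the same outcomes.
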